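\documentclass[english]{scrartcl}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\qpoly}{\mathsf{qpoly}}
\newcommand{\eps}{\varepsilon}

\title{Quasi-polynomial inference from one sample under an unknown well-conditioned envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rejection sampling draws from a density $p$ on $\R^d$ at cost $M$ when an envelope $q$ with $p\le Mq$ is available. We show that, given one draw from $p$, the existence of a well-conditioned envelope is enough for quasi-polynomial cost. Assume that $\log q$ has Hessian norm at most one and that $q$ has Gaussian concentration with constant $\kappa$. The envelope is otherwise arbitrary, and it can be neither evaluated nor sampled. From evaluations of $p$ up to a constant factor, we produce a second, independent draw, with total variation error $\eps$, in time $\exp((\kappa\log(dM/\eps))^{O(1)})$. The target may be discontinuous and may have any number of disconnected components. Its mean and covariance are obtained at the same cost, and so is its normalizing constant when $q$ is strongly log-concave with condition number $\kappa$. Without the initial draw the cost is exponential in $d$. With it, the exponent must still grow at least like $\min(d,\kappa\log M)$ when $\kappa\ge2$ and $M\ge9\kappa$.
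\end{abstract}

\section{Introduction}

Bayesian computation usually starts from a density $p$ on $\R^d$ that can be evaluated up to a constant factor, and asks for draws from $p$ or for integrals under $p$. Some structure is needed in high dimension, since even a smooth log-density and a second moment bound can leave a cost exponential in $d$ \cite{HZ}. Most guarantees that avoid this cost belong to one of two groups.

Proposal-based methods assume that a good approximation $q$ is given. Rejection sampling costs $M$ evaluations if $p\le Mq$, and importance sampling costs about $\exp\KL(p\|q)$ \cite{CD}. Lipschitz tilts of a known Gaussian can be sampled at a cost free of the dimension \cite{VN}. In each case one must be able to draw from $q$.

Markov chain methods need no such proposal, but they need the target to have no bottleneck. Their guarantees assume an isoperimetric or functional inequality for $p$ itself \cite{CCSW,Guo,VW}, or derive one from a \emph{two-sided} bound on $\log(p/q)$ \cite{HS,AK,BC}. The one-sided bound $p\le Mq$ gives nothing of the kind. It holds for $p\propto qh$ whenever $0\le h\le1$ and $\int qh\ge1/M$, and the factor $h$ can cut the support into separate pieces. Initialization from data handles several modes, but uses a number of draws from $p$ that grows with the number of modes \cite{KLV}.

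Roche's variational sampling \cite{Roche} points to a third kind of guarantee. It fits an exponential family to values of $p$, and its limiting variance is that of an estimator which is told the best approximation in the family. That statement is asymptotic and parametric, and Roche names high dimension as the main difficulty left. The underlying question is whether inference is feasible as soon as a good approximation \emph{exists}, although nobody knows it.

This paper answers the question for smooth, concentrated envelopes, a nonparametric class that contains all well-conditioned log-concave densities. If $p\le Mq$ for some $q$ in the class, then one draw from $p$ can be turned into further independent draws (Theorem~\ref{thm:main}). The time is quasi-polynomial in $d$, $M$ and the accuracy, provided the condition number is polylogarithmic. Only $p$ is evaluated, never $q$ or $h$ separately. We know of no published quasi-polynomial bound under this hypothesis. The result concerns complexity: we do not reach polynomial time, and the algorithm is not practical.

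The method alternates fitting and sampling inside Gaussian windows, which play the part of Roche's context functions. In a window, a Markov chain explores one piece of $p$. We write that piece as a diffusion for $q$ with an extra drift, following F\"ollmer \cite{Follmer,Lehec}. The extra drift cannot be identified, but domination confines its cumulative effect to a short list of vectors. Subtracting them yields points that cover $q$, and so reach the other pieces of $p$. Importance sampling gives these points their correct weights, and we pass to a window of twice the variance.

Several ingredients are borrowed. The windows are those of stochastic localization \cite{Eldan} and of the proximal sampler \cite{LST,CCSW}. That a one-sided density bound constrains a Gaussian mean through the far tails is known from the study of realizable contamination \cite{Ma,DKP,VPHK}. Computational concentration of measure \cite{EMM} moves a draw from a known measure into a given set, whereas we move a draw out of a set towards an unknown measure.

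\section{Sampling under an unknown envelope}
\label{sec:method}

A probability measure is \emph{$\sigma$-concentrated} if $\E e^{\theta(g-\E g)}\le e^{\sigma\theta^2/2}$ for all real $\theta$ and all 1-Lipschitz $g$. For $\kappa\ge1$, a \emph{$\kappa$-envelope} is a $\kappa$-concentrated, positive, $C^2$ probability density $q$ with $\|\nabla^2\log q\|\le1$. Concentration follows from a log-Sobolev inequality with constant $\kappa$, and in particular from $-\nabla^2\log q\succeq I/\kappa$ \cite{BGL}.

We count evaluations, real arithmetic, elementary functions, and uniform or Gaussian draws at unit cost. A symmetric eigendecomposition has polynomial cost.

\begin{theorem}
\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following property. Let $M\ge2$, $0<\eps\le1/2$ and $L=\kappa\log(dM/\eps)$. Let $p$ be a probability density with $p\le Mq$ for some $\kappa$-envelope $q$. The algorithm receives $d,\kappa,M,\eps$, one draw $X\sim p$, and an oracle for an unknown positive multiple $f$ of $p$. In time at most $\exp(L^C)$ it returns $X'$ such that
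\[
\TV\big(\mathrm{Law}(X,X'),\,p\otimes p\big)\le\eps .
\]
\end{theorem}

The proof occupies this section and the next. We set
\[
J=\lceil C_1\log(dL)\rceil,\qquad Z=C_2LJ^2,\qquad \beta^2=c_3/J,\qquad s_*=2^{-J}.
\]
The absolute constant $c_3$ is small and $C_2$ is large. The constant $C_1$ is chosen last, so large that $J\ge1/c_3$, that $J$ exceeds any absolute constant we need, and that $d+\kappa+Z\le2^{J/10}$. Note that $Z\ge\log M$, $Z\ge\beta^{-2}$ and $Z=O(L^3)$. In the proofs, $C$ denotes absolute constants independent of $C_1,C_2,c_3$. We write $\poly$ for any quantity at most $2^{CJ}$ and $\qpoly$ for any quantity at most $\exp(Z^C)$. For the analysis only, the origin is placed at the mean of $q$.

\subsection{Gaussian windows}

If $\nu_0$ is $\sigma$-concentrated and $g$ is 1-Lipschitz, the following are standard:
\begin{equation}
\label{eq:conc}
|\E_\nu g-\E_{\nu_0}g|\le\sqrt{2\sigma\KL(\nu\|\nu_0)},\qquad
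\mathrm{Var}_{\nu_0}g\le\sigma,\qquad
\E_{\nu_0}e^{|X-\E X|^2/(4\sigma)}\le2^{d/2}.
\end{equation}
Let $\varphi_s$ be the density of $N(0,sI)$. Put $p_s=p*\varphi_s$ and $p_{s,y}(x)=p(x)\varphi_s(y-x)/p_s(y)$, and use the same notation for $q$. Let $b_s=\nabla\log q_s$, so that $q_{s,y}$ has mean $y+sb_s(y)$.

For $s\le1/4$, the Hessian of $-\log q_{s,y}$ lies between $1/s-1$ and $1/s+1$. Hence $q_{s,y}$ is $s/(1-s)$-concentrated, and by the Cram\'er--Rao inequality its covariance is at least $s/(1+s)$. Since $\nabla b_s=s^{-2}\mathrm{Cov}(q_{s,y})-s^{-1}I$ and $\E_{q_s}b_s=0$,
\begin{equation}
\label{eq:b}
\|\nabla b_s\|\le2,\qquad |b_s(y)|\le2|y|+C\sqrt{\kappa d}\qquad(0\le s\le1/4).
\end{equation}

A \emph{stationary pair} at scale $s$ is a pair $(x,y)$ with $x\sim p$ and $y\sim N(x,sI)$. Its law is at most $M$ times the corresponding law for $q$. The function $D_s=\log(Mq_s/p_s)\ge0$ satisfies $p_{s,y}\le e^{D_s(y)}q_{s,y}$ and $\E_{p_s}e^{D_s}=M$. So, except with probability $Ce^{-Z}$,
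\begin{equation}
\label{eq:typical}
D_s(y)\le2Z,\qquad |y|\le2^{J/8},\qquad |x-y|+|x-y-sb_s(y)|\le C\sqrt{s(d+Z)} .
\end{equation}
Jensen's inequality gives $q_s(y)\ge q(y)e^{-sd/2}$. Therefore, if $s\le s_*$, (\ref{eq:typical}) implies
\begin{equation}
\label{eq:last}
\frac{p(x)}{p_s(y)}\le\exp\Big(2Z+|b_0(y)||x-y|+\frac{|x-y|^2+sd}2\Big)\le e^{2Z+1}.
\end{equation}

We now pass to paths $(Y_r)_{0\le r\le t}$, with natural filtration $\F_r$. Let $\W$ be the law of Brownian motion started at $y$. Let $P=P_{t,y}$ and $Q=Q_{t,y}$ have densities $p(Y_t)/p_t(y)$ and $q(Y_t)/q_t(y)$ with respect to $\W$. They are Brownian bridges towards endpoints drawn from $p_{t,y}$ and $q_{t,y}$. Write $g_r=b_{t-r}(Y_r)$ and $m_r=Y_r+(t-r)g_r=\E_Q[Y_t|\F_r]$. Under $Q$, for a Brownian motion $B^Q$,
\begin{equation}
\label{eq:sde}
dY=g\,dr+dB^Q,\qquad dg=\nabla b_{t-r}\,dB^Q,\qquad dm=\Gamma\,dB^Q,\qquad \|\Gamma-I\|\le2t .
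\end{equation}

A \emph{piece of depth $z$} is a path law $\mu\le e^zQ$. Let $H_r$ be its density on $\F_r$. By Girsanov's theorem \cite{Follmer,Lehec}, there are an adapted process $u$ and a $\mu$-Brownian motion $B$ with
\[
dY=(g+u)\,dr+dB,\qquad \log H_t=\int u\cdot dB+\tfrac12\|u\|^2\le z,\qquad \|u\|^2=\int_0^t|u_r|^2dr .
\]
The variable $\exp(-\frac12\int u\cdot dB-\frac18\|u\|^2)$ has mean at most one, and it is at least $\exp(\|u\|^2/8-z/2)$. Also $1/H_r$ is a $\mu$-supermartingale. Thus
\begin{equation}
\label{eq:piece}
\E_\mu e^{\|u\|^2/8}\le e^{z/2},\qquad
\mu\big\{\mu(\cdot|\F_r)\le e^{2z}Q(\cdot|\F_r)\text{ for all }r\big\}\ge1-e^{-z}.
\end{equation}
A \emph{draw} is a path sampled from $\mu$, or from $\mu(\cdot|\F_r)$ given the beginning of an earlier draw. Paths are read only at finitely many prescribed times. In this section draws are supplied by an oracle, which Section~\ref{sec:mc} implements.

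\subsection{Fitting the envelope}

The mean endpoint of a piece determines $b_s(y)$ within $2\sqrt{z/s}$. We need to gain a factor $\beta$. If the mean is displaced in some direction, then domination forces rare paths that travel far in that direction to slow down, and this reveals the direction.

\begin{proposition}
\label{prop:list}
Let $2^{-2J}\le s\le\beta^2$, $z\ge Z$, $|y|\le2^J$ and $\mu\le e^zQ_{s,y}$. With $\exp(z^C)$ draws and operations, one can form a list that contains, with probability at least $1-e^{-z^2}$, a vector within $C\beta\sqrt{z/s}$ of $b_s(y)$.
\end{proposition}

\begin{proof}
Put $k=\lceil z/\beta^2\rceil\le2z^2$. Let $\bar m_r=\E_\mu[Y_s|\F_r]$, a continuous martingale, and let $\Delta=\bar m_0-m_0$. By (\ref{eq:conc}), $|\Delta|\le2\sqrt{sz}$. Since $m_0=y+sb_s(y)$ and $\bar m_0$ can be estimated by an average, it suffices to list $\Delta$ within $C\beta\sqrt{sz}$. We use the random matrix
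\[
T=s^{-1}[\bar m,Y]_s-I,
\]
where brackets denote quadratic covariation.

\emph{Structure of $T$.} By (\ref{eq:sde}), $\bar m_r=m_0+\int_0^r\Gamma\,dB+N_r$ with $N_r=\E_\mu[\int_0^s\Gamma u\,|\F_r]$. Hence $S=s^{-1}[N,B]_s$ satisfies
\[
\|T-S\|\le2\beta^2,\qquad \|S\|_F^2\le s^{-1}\tr[N]_s .
\]
Burkholder's inequality for martingales in a Hilbert space \cite{Burk} states that $\|(\tr[N]_s)^{1/2}\|_{L^a}\le(a-1)\|N_s\|_{L^a}$ for $a\ge2$. We take $a=2k$ and use $|N_s|\le2\sqrt s\|u\|$ and (\ref{eq:piece}). It follows that $\|S\|_F^2$ has $L^k(\mu)$ norm at most $Ck^3$.

\emph{Detecting a direction.} Let $\theta$ be a unit vector with $\theta\cdot\Delta\ge11\beta\sqrt{sz}$. Let $\tilde\mu$ have density $\exp(\sqrt{k/s}\,\theta\cdot B_s-k/2)$ with respect to $\mu$. This density has second moment $e^k$, and its $L^{k/(k-1)}$ norm is at most $e$. H\"older's inequality gives $\tilde\E\|S\|_F^2\le Ck^3$. By Girsanov's theorem,
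\[
\tilde\E Y_s=\bar m_0+\sqrt{ks}\,(\theta+\tilde\E T\theta).
\]
On the other hand $\KL(\tilde\mu\|Q)\le z+k/2$, so (\ref{eq:conc}) gives
\[
\theta\cdot(\tilde\E Y_s-m_0)\le\sqrt{s(k+2z)/(1-s)}\le\sqrt{ks}\,(1+2\beta^2).
\]
Comparing the two, $\tilde\E\,\theta^\top T\theta\le-8\beta^2$. Consider the event
\[
\mathcal G_\theta=\{\theta^\top T\theta\le-6\beta^2,\ \|S\|_F\le k^5\}.
\]
The event $\|S\|_F>k^5$ contributes at most $Ck^{-2}\le\beta^2$ to $\tilde\E|\theta^\top T\theta|$. So $\mathcal G_\theta$ contributes at least $\beta^2$. Two applications of the Cauchy--Schwarz inequality give $\tilde\mu(\mathcal G_\theta)\ge k^{-6}$ and then $\mu(\mathcal G_\theta)\ge e^{-2k}$.

Suppose that $\hat T$ is symmetric and within $\beta^2$ of $(T+T^\top)/2$ in operator norm. Let $V$ be spanned by its eigenvectors with eigenvalue below $-4\beta^2$, and let $\Pi_V$ be the projection onto $V$. Every unit vector $v\in V$ has $v^\top Sv\le-\beta^2$. On $\mathcal G_\theta$ we also have $-5\beta^2\ge\theta^\top\hat T\theta\ge-4\beta^2-2k^5|\Pi_V\theta|^2$. Hence, on $\mathcal G_\theta$,
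\begin{equation}
\label{eq:space}
\dim V\le k^{12},\qquad |\Pi_V\theta|^2\ge k^{-7}.
\end{equation}

\emph{The list.} Draw $k^8$ batches of $\lceil e^{3k}\rceil$ paths. Compute $V$ for each path, replacing it by $\{0\}$ if its dimension exceeds $k^{12}$. For every choice of one path per batch, let $F$ be the sum of the chosen spaces. Add to the list a cubic grid in $F$ that comes within $\beta\sqrt{sz}$ of every point of $F$ of norm at most $2\sqrt{sz}$. The list has size $\exp(k^C)$.

To find a good choice, go through the batches in order. Let $\Delta'$ be the component of $\Delta$ orthogonal to the spaces chosen so far. If $|\Delta'|\ge11\beta\sqrt{sz}$, put $\theta=\Delta'/|\Delta'|$. The next batch is independent of $\theta$, so it contains a path in $\mathcal G_\theta$ except with probability $\exp(-e^k)$. By (\ref{eq:space}), choosing that path multiplies $|\Delta'|^2$ by at most $1-k^{-7}$. Within $k^8$ batches we therefore reach $|\Delta'|<11\beta\sqrt{sz}$.

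\emph{Computing $\hat T$.} Replace $[\bar m,Y]_s$ by the sum $\sum\delta\bar m\,\delta Y^\top$ of products of increments, on a grid of mesh $h$ of order $e^{-k^3}$. If $r'$ denotes the last grid point before $r$, the error is
\[
\int(\bar m_r-\bar m_{r'})\,dB_r^\top+\int d\bar m_r\,(B_r-B_{r'})^\top+\sum\delta\bar m\,(\delta Y-\delta B)^\top .
\]
Both $\E\tr[\bar m]_s$ and $\E\int|g+u|^2$ are at most $e^{Cz}$, and $\E\sup_r|B_r-B_{r'}|^2\le Cd\sqrt h$. By the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, the error has expected norm at most $e^{Cz}h^{1/4}$. The same bound holds after each $\bar m_r$ is replaced by an average of $\lceil h^{-4}\rceil$ draws. By Markov's inequality, all estimates are accurate enough except with probability $e^{-z^2}/2$.
\end{proof}

\subsection{Extrapolation}

The next result turns any piece into a distribution that covers the whole envelope. The uncovered mass is exponentially small in $z$, and $z$ may be taken larger than the true depth.

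\begin{proposition}
\label{prop:extend}
Let $s_*<t\le\beta^2$, $Z\le z\le2^{J/4}$, $|y|\le2^{J/8}$ and $\mu\le e^zQ_{t,y}$. With $\exp(z^C)$ draws and operations, one can generate a point whose law $\lambda$ satisfies
\[
q_{t,y}(\mathcal A)\le\exp(z^C)\,\lambda(\mathcal A)+Ce^{-z/4}\qquad\text{for every Borel set }\mathcal A .
\]
\end{proposition}

\begin{proof}
Put $\tau_i=2^{-i}t$ and $I_i=[t-2\tau_i,t-\tau_i]$ for $1\le i\le J$, and let $I_{J+1}=[t-\tau_J,t]$. Draw $Y\sim\mu$. We first list the vectors $U_i=\int_{I_i}u_r\,dr$ for $i\le J$.

Divide $I_i$ into $\lceil e^{5z}\rceil$ steps of equal length $h$. At the left end $r$ of each step put
\[
\alpha_r=\frac{\E_\mu[Y_{r+h}|\F_r]-Y_r}{h},\qquad a_r=\frac{\E_\mu[Y_t|\F_r]-Y_r}{t-r}.
\]
Estimate them by averages $\hat\alpha_r,\hat a_r$ of $e^{Cz}$ draws. Apply Proposition~\ref{prop:list}, with depth $2z$, to $\mu(\cdot|\F_r)$, and call the resulting list $\mathcal L_r$. Outside an event of probability $Ce^{-z}$, the following hold for all $i$ and $r$.
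\begin{enumerate}
\item $\|u\|^2\le12z$ and $\sup|Y|+\sup|B|\le C2^{J/8}$. For $Y$, apply (\ref{eq:b}) and Gronwall's lemma under $Q$ at probability level $e^{-2z}$, and use $\mu\le e^zQ$.
\item $|\hat\alpha_r-\alpha_r|\le1$ and $|\hat a_r-g_r|\le C\sqrt{z/\tau_i}$. This follows from Chebyshev's inequality, (\ref{eq:conc}) and (\ref{eq:piece}).
\item $\mathcal L_r$ contains a vector within $C\beta\sqrt{z/\tau_i}$ of $g_r$.
\item $|U_i-h\sum_r(\alpha_r-g_r)|\le\sqrt{\tau_i}$. Indeed, this difference equals
\[
\sum_r\Big(\int_r^{r+h}u-\E_\mu\Big[\int_r^{r+h}u\,\Big|\F_r\Big]\Big)-\sum_r\E_\mu\Big[\int_r^{r+h}(g-g_r)\,\Big|\F_r\Big].
\]
The two sums have second moments at most $Chz$ and $4e^zdh$, by (\ref{eq:piece}) and (\ref{eq:sde}).
\end{enumerate}

We now use Maurey's empirical method \cite{Pisier}. Let $\ell=\lceil\beta^{-2}\rceil$. The average of $\hat a_r-g_r$ over $\ell$ independent uniform steps of $I_i$ differs from its average over all steps by at most $C\beta\sqrt{z/\tau_i}$ in root mean square. Some choice of steps does at least as well. Consider the list $\mathcal U_i$ of all vectors
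\[
h\sum_r(\hat\alpha_r-\hat a_r)+\frac{\tau_i}{\ell}\sum_{j=1}^{\ell}(\hat a_{r_j}-c_j),\qquad c_j\in\mathcal L_{r_j},
\]
where $r_1,\dots,r_\ell$ range over the steps of $I_i$. Let $\hat U_i$ be its element closest to $U_i$. Under 1--4, the error $e_i=U_i-\hat U_i$ satisfies $|e_i|\le C\beta\sqrt{z\tau_i}$.

The algorithm picks $v_i$ uniformly in $\mathcal U_i$ and a standard Gaussian $\xi$, and returns
\[
Y_{t-\tau_J}-\sum_{i\le J}v_i+\sqrt{\tau_J}\,\xi .
\]

To analyze this point, put the auxiliary random numbers in $\F_0$. Then $e_i$ is measurable at the end of $I_i$. Let $w=0$ on $I_1$ and $w=e_i/|I_{i+1}|$ on $I_{i+1}$. Define an adapted process by $\tilde Y_0=y$ and
\[
d\tilde Y_r=(g_r\mathbf 1_{r\notin I_{J+1}}+w_r)\,dr+dB_r .
\]
Its endpoint is $Y_{t-\tau_J}-\sum\hat U_i+(B_t-B_{t-\tau_J})$. This is the output when every $v_i$ equals $\hat U_i$, so $\mathrm{Law}(\tilde Y_t)\le\exp(z^C)\lambda$.

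Write the drift of $\tilde Y$ as $b_{t-r}(\tilde Y_r)+\delta_r$, and assume 1--4. Before $I_{J+1}$ we have $|Y-\tilde Y|\le\sqrt t\|u\|+\sum|e_i|\le C\sqrt{tz}$. On $I_{J+1}$ we have $|\tilde Y|\le C2^{J/8}$. By (\ref{eq:b}),
\[
\int_0^t|\delta_r|^2dr\le CJ\beta^2z+Ct^2z+C2^{-J}2^{J/4}<z/2,
\]
provided $c_3$ is small.

Let $\bar\delta$ equal $\delta$ until $\int|\delta|^2$ reaches $z/2$, and zero afterwards. The Girsanov density that makes $B+\int\bar\delta$ a Brownian motion has second moment at most $e^{z/2}$. Under the new measure, the solution of (\ref{eq:sde}) driven by this Brownian motion has law $Q$. It coincides with $\tilde Y$ whenever 1--4 hold. The Cauchy--Schwarz inequality gives
\[
q_{t,y}(\mathcal A)\le e^{z/4}\Big(\Pr(\tilde Y_t\in\mathcal A)^{1/2}+Ce^{-z/2}\Big)\le e^{3z/4}\Pr(\tilde Y_t\in\mathcal A)+Ce^{-z/4}.\qedhere
\]
\end{proof}

\section{Monte Carlo implementation}
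\label{sec:mc}

A \emph{resampler} at scale $s$ with error $\eta$ is a procedure that maps $(x,y)$ to a point $x'$, such that
\[
\E\,\TV\big(\mathrm{Law}(x'|x,y),\,p_{s,y}\big)\le\eta
\]
when $(x,y)$ is a stationary pair. Its cost is its largest running time over all inputs. We build resamplers by induction on the scale.

\subsection{Importance distributions on paths}

Proposition~\ref{prop:list} looks at very rare paths, so the bound $\mu\le e^zQ$ has to be exact. We obtain it by rejection from a path law whose density is known exactly, even though that law is built from inexact resamplers.

Let $t\le\beta^2$, and assume resamplers with error $\eta$ at all scales up to $t/2$. Choose $t=s_0>\dots>s_n=\min(t,s_*)$ with $s_k-s_{k+1}\le2^{-J}s_k$ and $n\le\poly$. Write $y_k=Y_{t-s_k}$. A \emph{Gibbs step} in the window $(s,v)$ takes $x$, draws $v'\sim N((x+v)/2,sI/4)$, and applies the resampler at scale $s/2$ to $(x,v')$. With an exact resampler, this step preserves $p_{s,v}$.

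Given $y$ and a starting point $x_0$, generate a path as follows. For $k=0,\dots,n-1$:
\begin{enumerate}
\item From $x_k$, run $2^J$ independent chains of $2J$ Gibbs steps in the window $(s_k,y_k)$. Call their endpoints $x^i$.
\item Continue the path until time $t-s_{k+1}$, using the uniform mixture of the Brownian bridges that reach the points $x^i$ at time $t$.
\item Choose $x_{k+1}=x^i$ with probability proportional to $\varphi_{s_{k+1}}(x^i-y_{k+1})/\varphi_{s_k}(x^i-y_k)$.
\end{enumerate}
Finish the path by Brownian motion.

Let the \emph{label} $\sigma$ consist of $x_0$ and the random numbers used in 1 and 3. Let $G_\sigma$ be the law of the path for a fixed label. Its density with respect to $\W$ is the product over $k$ of the averages over $i$ of the ratios in~3. With $\poly$ calls to the resamplers we can evaluate this density on any path, draw from $G_\sigma$, or continue a given path under $G_\sigma$. If $t\le s_*$, then $G_\sigma=\W$ and no resampler is needed. Put
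\[
o(\sigma,Y)=\min\{1,(dG_\sigma/dP)(Y)\}.
\]

\begin{proposition}
\label{prop:guide}
There are $A$ with $3Z\le A\le CJZ$, and $\eta'\le\poly\cdot(\eta+e^{-Z})$, with the following property. Let $(x_0,y)$ be a stationary pair at scale $t$, and let $Y\sim P_{t,y}$ be independent of $\sigma$ given $y$. Then each of the inequalities
\[
\text{\rm(a)}\quad\E[o(\sigma,Y)\,|\,y,\sigma]\ge e^{-A},\qquad\qquad
\text{\rm(b)}\quad\E[o(\sigma,Y)\,|\,y,Y]\ge e^{-A}
\]
holds with probability at least $1-\eta'$.
\end{proposition}

\begin{proof}
Consider the experiment that generates the path as above until time $t-s_n$, and finishes it by the transition of $P$. Assume first that the resamplers are exact.

Steps 2 and 3 amount to choosing $i$ uniformly and moving towards $x^i$. By induction, $x_k$ has law $p_{s_k,y_k}$ given the path so far. So the path has law $P$ given $y$, and every call to a resampler receives a stationary pair. The bounds below hold simultaneously except with probability $\poly\cdot e^{-Z}$.

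Fix $k$. Write $s=s_k$, and let $m$ be the mean of $q_{s,y_k}$. Let $K_p,K_q$ be the exact Gibbs kernels for $p$ and $q$ in this window. If $\psi$ is 1-Lipschitz, then the gradient of $v'\mapsto\E_{q_{s/2,v'}}\psi$ is $(2/s)\mathrm{Cov}(\psi,X)$, which has norm at most $4/3$. So $K_q$ multiplies Lipschitz constants by at most $2/3$. By (\ref{eq:conc}), we also have $|(K_p-K_q)\psi|\le\E\sqrt{2sD_{s/2}(v')}$. Apply the identity
\[
K_p^{2J}-K_q^{2J}=\sum_{j=1}^{2J}K_p^{j-1}(K_p-K_q)K_q^{2J-j}
\]
to linear functions. Writing $\E'$ for expectation given $(x_k,y_k)$, we obtain
\[
|\E'x^1-m|\le(2/3)^{2J}\big(|x_k-m|+\sqrt{2sd}\big)+\sum_j(2/3)^{2J-j}\sqrt{2s\,\E'D_{s/2}(v'_j)} .
\]
By Jensen's inequality $\E\exp(\E'D_{s/2}(v'_j))\le M$, so $\E'D_{s/2}(v'_j)\le2Z$. Together with (\ref{eq:typical}), this bounds the right side by $C\sqrt{sZ}$. No mixing property of $K_p$ has been used.

By (\ref{eq:conc}) and Markov's inequality, $\E'\exp(|x^1-m|^2/(8s))\le e^{2Z+d}$. The vectors $x^i-m$ are thus conditionally independent with subgaussian norm at most $C\sqrt{s(d+Z)}$. Hoeffding's inequality, applied to each coordinate, puts the average of the $x^i$ within $\sqrt s$ of $\E'x^1$. By (\ref{eq:typical}), also $\max_i|x^i-m|^2\le Cs(d+Z)$.

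During step $k$, the mixture of bridges has drift $(\bar x_r-Y_r)/(t-r)$, where $\bar x_r$ is the posterior mean of the $x^i$. The drift of $Q$ is $(m_r-Y_r)/(t-r)$. The martingale $\bar x_r$ has diffusion matrix equal to the posterior covariance divided by $t-r$, of norm at most $C(d+Z)$. During the step it therefore moves by at most $C(d+Z)^22^{-J/2}\sqrt s\le\sqrt s$. The same bound holds for $m_r$, by (\ref{eq:sde}) and $p_t(y)P\le Mq_t(y)Q$.

The difference $\delta$ of the two drifts thus satisfies $|\delta_r|^2\le CZ/(t-r)$, and so $\int_0^{t-s_n}|\delta|^2\le CJZ$. On $\F_{t-s_n}$, Markov's inequality now gives
\[
\log\frac{dG_\sigma}{dQ}=\int\delta\cdot dB+\frac12\int|\delta|^2\le Z+\int|\delta|^2\le CJZ,
\qquad \log\frac{dQ}{dP}\le Z,
\]
where $B$ is the Brownian motion driving the mixture. The last transition of $P$ has density at most $e^{2Z+1}$ with respect to Brownian motion, by (\ref{eq:last}).

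These three bounds depend only on the path and the points $x^i$. Replacing the exact resamplers one call at a time by the actual ones changes the law of these variables by at most $\poly\cdot\eta$ in total variation. Let $\Pi$ be the law of $(y,\sigma,Y)$ in the actual experiment. For some $A\le CJZ$ and $\eta''\le\poly\cdot(\eta+e^{-Z})$, we have shown two things. The marginal of $(y,Y)$ is within $\eta''$ of $p_t(dy)P(dY)$. Outside an event of $\Pi$-probability $\eta''$, the conditional density of $Y$ given $(y,\sigma)$, with respect to $P$, is at most $e^{A-1}o(\sigma,Y)$.

Let $\rho$ be the probability that (a) fails, or that (b) fails. Integrating the density bound over the failure set gives $\rho\le2\eta''+\rho/e$ in both cases. Hence $\rho\le4\eta''$.
\end{proof}

\subsection{Recursion over scales}

\begin{proposition}
\label{prop:resampler}
At every scale $t\le\beta^2$ there is a resampler with error at most $2^{CJ^2}e^{-Z}$ and cost $\qpoly$.
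\end{proposition}

\begin{proof}
Let $t>s_*$, and assume resamplers with error $\eta$ at all scales up to $t/2$. Let $(x,y)$ be a stationary pair, and put $z=8A$, so that $z\le2^{J/4}$. We may assume (\ref{eq:typical}). The resampler has three stages.

\emph{Stage 1: a piece.} Draw a label $\sigma$ with $x_0=x$. We may assume inequality (a). The weight $\omega=dP/dG_\sigma$ is proportional to $f(Y_t)/(dG_\sigma/d\W)$, so ratios of weights can be computed. Let $c$ be the largest weight among $n_0=\lceil2Ze^A\rceil$ draws from $G_\sigma$. Inequality (a) says that $\E_{G_\sigma}\min(1,\omega)\ge e^{-A}$, so $G_\sigma\{\omega\ge e^{-A}/2\}\ge e^{-A}/2$. Since also $\E_{G_\sigma}\omega=1$, we have $e^{-A}/2\le c\le n_0e^Z$ except with probability $2e^{-Z}$.

Accept a draw from $G_\sigma$ with probability $\min(1,\omega/c)$. The accepted law is exactly $\mu\propto\min(P,cG_\sigma)$. This minimum has mass at least $\min(1,c)e^{-A}$. Hence $\mu\le2e^{2A}P\le e^zQ$, and the acceptance probability $\pi_0$ is at least $e^{-z}$.

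To draw from $\mu(\cdot|\F_r)$, repeat the continuation under $G_\sigma$ until it is accepted. If $\pi_r$ is the conditional acceptance probability, then $d\mu/dG_\sigma=\pi_r/\pi_0$ on $\F_r$. The expected number of trials per draw is therefore $\E_\mu[1/\pi_r]\le e^z$. We abort if the total number of trials exceeds $e^{z+Z}$ times the number of draws required. This has probability at most $e^{-Z}$.

\emph{Stage 2: a covering mixture.} Let $\lambda$ be given by Proposition~\ref{prop:extend}. Since $p_{t,y}\le e^{2Z}q_{t,y}$, there is a known $K\le\qpoly$ with
\[
p_{t,y}(\mathcal A)\le K\lambda(\mathcal A)+e^{-A}/2\qquad\text{for all }\mathcal A .
\]
Put $\gamma=e^{-A}/(4K)$. Draw $n_1=\lceil Z/\gamma\rceil$ independent labels $\sigma_i$ whose starting points have law $\lambda$, and let $\bar G$ be the average of the $G_{\sigma_i}$.

Fix a path $Y$ satisfying (b). Since $0\le o\le1$, the last display gives $\E\,o(\sigma_i,Y)\ge2\gamma$. So some $i$ has $o(\sigma_i,Y)\ge\gamma$, except with probability $e^{-Z}$. Consequently the weight $\bar\omega=dP/d\bar G$ is at most $n_1/\gamma$ at an independent path $Y\sim P$, except with overall probability $C(\eta'+e^{-Z})$.

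\emph{Stage 3: resampling.} Draw $n_2=\lceil e^Zn_1/\gamma\rceil$ paths from $\bar G$. Select one with probability proportional to $\bar\omega$, and return its endpoint. By Jensen's inequality, the selected path has density at least
\begin{equation}
\label{eq:sir}
\frac{n_2}{\bar\omega+(n_2-1)\E_{\bar G}\bar\omega}\ge1-\frac{\bar\omega}{n_2}
\end{equation}
with respect to $P$. If any stage aborts or sees only zero weights, return $x$.

The new error is at most $\poly\cdot(\eta+e^{-Z})$, and the cost is multiplied by at most $\qpoly$. For $t\le s_*$, Stage 3 alone, with $\bar G=\W$ and $n_2=\lceil e^{3Z+1}\rceil$, has error $Ce^{-Z}$ by (\ref{eq:last}). At most $J$ doublings lead from $s_*$ to $\beta^2$.
\end{proof}

The depth $z$ is the same at every scale, because resampling removes the large factor $K$ before the next scale begins. This keeps the total cost quasi-polynomial.

\subsection{Global convergence}

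Let $(X_n)$ be the stationary proximal chain at scale $t=\beta^2$. It draws $y\sim N(X_n,tI)$ and then $X_{n+1}\sim p_{t,y}$.

\begin{proposition}
\label{prop:mix}
For some $n\le\exp(CLJ^2)$, and for all larger $n$, the law of $(X_0,X_n)$ is within $\eps/2$ of $p\otimes p$.
\end{proposition}

\begin{proof}
We begin with a form of reverse hypercontractivity. Let $\delta=\eps/20$ and $k=\log(M/\delta)$. Take a set $\mathcal S$ with $\delta\le p(\mathcal S)\le1-\delta$. Put $\psi=(p\mathbf 1_{\mathcal S})*\varphi_t$ and $\ell=\log(Mq_t/\psi)\ge0$.

The vector $t\nabla\ell(y)$ is the difference between the means of $q_{t,y}$ and of a law bounded by $e^{\ell(y)}q_{t,y}$. So $|\nabla\ell|\le2\sqrt{\ell/t}$ by (\ref{eq:conc}), and $\sqrt\ell$ is $t^{-1/2}$-Lipschitz. The density $\nu=\psi/p(\mathcal S)$ satisfies $\nu\le e^kq_t$ and $\E_\nu\ell\le k$. Since $q_t$ is $2\kappa$-concentrated, (\ref{eq:conc}) yields $\E_{q_t}\ell\le C\kappa k/t$. Define $\psi'$ and $\ell'$ in the same way from the complement of $\mathcal S$. Jensen's inequality gives
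\[
\Pr(X_0\in\mathcal S,\ X_1\notin\mathcal S)=\int\frac{\psi\psi'}{p_t}\ge\E_{q_t}e^{-\ell-\ell'}\ge\frac1R,\qquad R=e^{C\kappa k/t}\le e^{CLJ^2}.
\]
Thus, for independent $X,X'\sim p$ and every set $\mathcal S$,
\begin{equation}
\label{eq:cut}
\Pr(\mathcal S\text{ separates }X,X')\le2\delta+R\,\Pr(\mathcal S\text{ separates }X_0,X_1).
\end{equation}

The mutual information $\mathcal I_n$ between $X_0$ and $X_n$ is nonincreasing, and $\mathcal I_1\le\E|X_0|^2/(2t)\le\poly$. For any $n_0$, some $n\le n_0$ therefore has $\mathcal I_n-\mathcal I_{n+1}\le\mathcal I_1/n_0$. Let $\rho_x$ be the density of $X_n$ given $X_0=x$, and let $\bar\rho_y$ be its average over $x\sim p_{t,y}$. For the point $y$ drawn between $X_0$ and $X_1$, the data processing inequality gives
\[
\E\,\KL(\rho_{X_0}\|\bar\rho_y)=\E\,\KL(\rho_{X_1}\|\bar\rho_y)\le\mathcal I_n-\mathcal I_{n+1}.
\]
Let $\vartheta(x,x')$ be the angle between $\sqrt{\rho_x}$ and $\sqrt{\rho_{x'}}$ in $L^2$. The squared $L^2$ distance between square roots of densities is at most their KL divergence, so $\E\,\vartheta(X_0,X_1)\le\pi\sqrt{\mathcal I_1/n_0}$.

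We now use a random hyperplane \cite{GW}. Let $\mathcal S$ be the set of $x$ at which an isonormal Gaussian process on $L^2$ is positive at $\sqrt{\rho_x}$. It separates $x$ and $x'$ with probability $\vartheta(x,x')/\pi$. Averaging (\ref{eq:cut}) over $\mathcal S$,
\[
\E\,\TV(\rho_X,p)\le\E\,\vartheta(X,X')\le2\pi\delta+\pi R\sqrt{\mathcal I_1/n_0}.
\]
This is at most $\eps/2$ for some $n_0\le\exp(CLJ^2)$. The left side is nonincreasing in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the chain from $X$ for $\lceil\exp(CLJ^2)\rceil$ steps, using the resampler of Proposition~\ref{prop:resampler}. Every call in the exact chain receives a stationary pair. The additional error is therefore at most $\exp(CLJ^2)\,2^{CJ^2}e^{-Z}$, which is below $\eps/2$ when $C_2$ is large. The time is $\qpoly\le\exp(L^{O(1)})$.
\end{proof}

\subsection{Integrals and tails}

We return to the moments of order at most two, which determine the Gaussian fit sought in \cite{Roche}.

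\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, the mean and covariance of $p$ can be estimated within $\eps$ in Euclidean norm, with probability at least $1-\eps$, in time $\exp(L^{O(1)})$. If moreover $-\nabla^2\log q\succeq I/\kappa$, the same holds for $\log\int f$.
\end{proposition}

\begin{proof}
Iterating Theorem~\ref{thm:main} with accuracy $\delta/n$ gives $n$ points within total variation $\delta$ of independent draws. Since $\E_p|X|^4\le\poly$, Chebyshev's inequality proves the first claim.

For the second, let $(x,y)$ be a stationary pair at scale $s=s_*$. Let $v(\gamma)$ be the mean square error in estimating $x$ from $x+N(0,I/\gamma)$. The identity of \cite{GSV} expresses the entropy of $p_s$ as $\frac d2\log(2\pi es)+\frac12\int_0^{1/s}v$. Hence
\[
\log\int f=\E\log(f*\varphi_s)(y)+\frac d2\log(2\pi es)+\frac12\int_0^{1/s}v(\gamma)\,d\gamma .
\]
The variable $\log p_s(y)=\log(Mq_s(y))-D_s(y)$ has variance at most $\poly$, by (\ref{eq:b}). By (\ref{eq:last}), an average of $f$ over $\lceil e^{5Z}\rceil$ draws from $N(y,sI)$ estimates $(f*\varphi_s)(y)$ with expected relative error $Ce^{-Z}$. So the first term can be estimated from $\poly/\eps^3$ pairs.

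The function $v$ is monotone and at most $\poly$, so a Riemann sum with $\poly/\eps$ nodes is accurate enough. Moreover $v(\gamma)=\frac12\E|x-x'|^2$, where $(x,y)$ is now a stationary pair at scale $1/\gamma$ and $x'$ is a second draw from $p_{1/\gamma,y}$. With probability at least $1-\delta$ we have $p_{1/\gamma,y}\le(M/\delta)\,q_{1/\gamma,y}$. After scaling by $\sqrt{1+\gamma}$, the density $q_{1/\gamma,y}$ is a $\kappa$-envelope. Theorem~\ref{thm:main} therefore supplies $x'$. It remains to take $\delta=\eps^C/\poly$ and to average.
\end{proof}

A posterior often has heavier tails than its envelope. This is harmless if those tails carry little mass.

\begin{proposition}
Theorem~\ref{thm:main} remains true if $p\le Mq$ is replaced by $\zeta=\int(p-Mq)_+\le\exp(-L^{C'})$, for a sufficiently large absolute constant $C'$.
\end{proposition}

\begin{proof}
Write $p=(1-\zeta)(p'+p'')$, where $p'\propto\min(p,Mq)$ is a probability density. Then $p'\le2Mq$ and $\int p''\le2\zeta$. Run the algorithm with $2M$ and $\eps/2$, and analyze it with $p'$ as the target.

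Apart from the calls to smaller scales, the oracle enters only through the weights. Each weight acquires a nonnegative term with mean $\zeta(y)=p''_t(y)/p'_t(y)$, and $\E\zeta(y)\le2\zeta$. The bounds on $c$ persist, with additional failure probability at most $\zeta(y)$. The bound (\ref{eq:sir}) loses at most $\zeta(y)$. When the draws follow $\mu$, each rejection trial has law at most $e^zG_\sigma$, so its decision changes with probability at most $e^z\zeta(y)/c$. There are at most $\qpoly$ trials. The final error thus increases by at most $\qpoly\cdot\zeta$.
\end{proof}

\section{Lower bounds}

The following examples use only centered Gaussian envelopes. They allow unlimited computation between evaluations. The first uses a hidden cap, as does the lower bound in \cite{VN}.

\begin{proposition}
Let $\kappa\ge2$ and $M\ge9\kappa$. An algorithm that meets the conclusion of Theorem~\ref{thm:main} with $\eps=1/8$ and at most $N$ evaluations satisfies
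\[
N+1\ge\tfrac18\exp\big(\tfrac1{26}\min(d,\kappa\log M)\big).
\]
\end{proposition}

\begin{proof}
Put $a^2=\min(d,\frac12\kappa\log M)$. For a unit vector $\theta$, let
\[
q=N\big(0,I+(\kappa-1)\theta\theta^\top\big),\qquad
\mathcal S=a\theta+\{\xi:\theta\cdot\xi\ge0,\ |\xi|^2\le2d\}.
\]
Let $p$ be the equal mixture of $N(0,I)$ and of $N(a\theta,I)$ conditioned on $\mathcal S$. The conditioning event has probability at least $1/4$. Completing the square gives $p\le3\sqrt\kappa\,e^{a^2/\kappa}q\le Mq$. Also $1/2\le p(\mathcal S)\le3/4$. The event $\{X\notin\mathcal S,\ X'\in\mathcal S\}$ must therefore have probability at least $3/16-1/8=1/16$.

Let $\theta$ be uniform on the sphere. A point $x$ of $\mathcal S$ has $\theta\cdot x\ge a$ and $|x|\le\frac52\sqrt d$. By the spherical cap bound, a fixed point lies in $\mathcal S$ with probability at most $e^{-a^2/13}$. With probability $1/2$, the draw $X$ comes from the first component and is independent of $\theta$. The run then agrees with the run on the function $\varphi_1/2$ until it evaluates a point of $\mathcal S$. Hence $1/16\le\frac12(N+1)e^{-a^2/13}$.
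\end{proof}

\begin{proposition}
Let $\kappa=M=2$ and let $d$ be large. Without an initial draw, sampling $p$ within total variation $1/2$ requires $e^{\Omega(d)}$ evaluations, even if the envelope is known to be a centered Gaussian.
\end{proposition}

\begin{proof}
For a small $c>0$, choose $n=\lceil e^{cd}\rceil$ vectors $v\in\{1,2\}^d$ at pairwise Hamming distance at least $d/4$. Let $q_v=N(0,\mathrm{diag}\,v)$, and let $\mathcal S_v$ be the set where $q_v$ exceeds all the others. These sets are disjoint. The Bhattacharyya bound gives $q_v(\mathcal S_v)\ge1-n(8/9)^{d/16}\ge1/2$. Let $p_v\le2q_v$ be $q_v$ conditioned on $\mathcal S_v$.

Run the algorithm on the zero function, stopping it after $N$ evaluations. For some $v$, the probability that it evaluates or returns a point of $\mathcal S_v$ is at most $(N+1)/n$. The run on $p_v$ is identical until this happens. So $N+1\ge n/2$.
\end{proof}

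\section{Conclusion}

A density that lies under $M$ times a smooth, concentrated envelope can be sampled from one initial draw, without knowledge of the envelope and without any isoperimetry of its own. For $\kappa\ge2$ and $M\ge9\kappa$, the logarithm of the cost at a fixed small accuracy lies between a multiple of $\min(d,\kappa\log M)$ and a fixed power of $\kappa\log(dM)$. In this range the cost is quasi-polynomial in $d$ exactly when $\kappa\log M$ is polylogarithmic.

We have not shown that the cost is polynomial in $d$ for fixed $\kappa$, $M$ and $\eps$. Our recursion has logarithmic depth and its costs multiply, so a polynomial bound would need a new idea. Smoothness of the envelope is essential to Proposition~\ref{prop:extend}, and our argument does not cover general log-concave envelopes. Nor does it allow a constant fraction of the mass of $p$ to violate the bound $p\le Mq$.

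\end{document}
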